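# A Continuation Algorithm with Iterates of Finite Length for Solvable $P_*$ and Subanalytic Column Sufficient Variational Inequalities with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the variational inequality $VIP(X,F)$, where $X=[l,u]$ is a possibly unbounded box, $F$ is continuous and a solution exists. Jian, Mo and Li proved that their explicit continuation algorithm converges when $F$ is continuously differentiable and strongly monotone. We apply their Chen-Harker-Kanzow equations on adaptively chosen sub-boxes and obtain a bisection continuation algorithm (BCA). If $F$ is a $P_*$ function on bounded sets, or is column sufficient and subanalytic, then: (a) for any positive sequence $\mu_k\to0$, the $k$th iterate is an interior point with residual at most $\mu_k$; (b) the solutions of all the systems solved form a sequence of finite length, which converges to a solution. For $P_*(\kappa)$ functions with a known upper bound on $\kappa$, the length bound depends only on the dimension and the initial distance to the solution set. The same holds for every column sufficient function whose modulus of sufficiency is supplied. Without such information, no deterministic method based on function values and continuation equations converges to a solution for all continuous column sufficient functions, even on a square.

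**Mathematics Subject Classifications.** 90C33, 65K05.

**Key words:** Box constraints, column sufficient functions, continuation algorithms, finite length, $P_*$ functions, variational inequalities.

## 1. Introduction

Let $X=[l,u]\subseteq\mathbb R^n$, where $-\infty\le l_i<u_i\le+\infty$, and let $F:X\to\mathbb R^n$ be continuous. We look for a vector $x^*$ satisfying

$$VIP(X,F)\qquad x^*\in X,\quad F(x^*)^T(x-x^*)\ge0\quad\forall x\in X. \tag{1.1}$$

The solution set is denoted by $S$. The choice $X=\mathbb R^n_+$ gives the nonlinear complementarity problem (NCP), and $X=\mathbb R^n$ gives a system of equations.

A continuation method replaces (1.1) by smoothed equations with a parameter that tends to zero. Jian, Mo and Li [11, Theorem 9] proved that the whole sequence generated by their explicit continuation algorithm (ECA) converges, for any positive parameters $\mu_k\to0$, if $F$ is continuously differentiable and strongly monotone. They conjectured that a perturbed version would handle monotone functions.

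Several results are available for wider classes. For $P_0$ NCPs, homotopy and regularization methods have solutions as accumulation points under boundedness conditions [8, 12, 15]. Sznajder and Gowda [16] studied convergence of the entire regularized trajectory in the polynomial case. The closest result is due to Zhao and Li [17]. Their trajectory converges for every solvable monotone NCP. For a $P_*$ NCP it is bounded exactly when the problem is solvable, and it converges if the solution set has a least element.

Finite length, that is, summability of the steps, is stronger than convergence. It holds for bounded proximal sequences of convex functions [7], but it can fail for the usual continuation paths. Even for smooth convex programs, the central path [10] and the Tikhonov path [4] can have infinite length.

This paper weakens the hypothesis of [11, Theorem 9] and strengthens its conclusion, by changing the boxes on which the equations of [11] are solved. Let $v^1,v^2,\dots$ be the solutions of all the systems solved by the new algorithm, and let $v^0=x^0$ be the starting point. If $F$ is a continuous $P_*(\kappa)$ function and $S\ne\emptyset$, we prove that $v^m$ converges to a solution and that

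$$\sum_{m\ge1}\|v^m-v^{m-1}\|\le160\cdot2^n\,n!\,\max\Big\{1,\ \operatorname{dist}(x^0,S),\ \frac{1+4\kappa}{1+4\kappa_0}\Big\}. \tag{1.2}$$

Here $\kappa_0\ge0$ is an estimate of $\kappa$, which need not be correct. No differentiability, strict feasibility, least element or error bound is assumed, and $S$ may be unbounded or nonconvex. Finite length is also proved for solvable problems that are $P_*$ on bounded sets, or column sufficient and subanalytic. To our knowledge, no continuation method in the literature has been shown to have finite length on these classes.

The recursion on coordinate hyperplanes, and the doubling of the radius, come from the algorithm of Bansal et al. [2] for chasing nested convex bodies. Nested bisection over slices also appears in [9], and artificial bounds were used for sufficient linear problems in [13]. Later chasing algorithms [1, 5] have much smaller constants but rely on convexity. Our sets of approximate solutions need not be convex and are not given explicitly. The new ingredient is Lemma 1, which shows that a single smoothed system either produces an approximate solution near a slice or certifies a cut along it.

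Section 2 states the algorithm. Section 3 studies its equations, and Section 4 proves the main theorem. Section 5 shows that some quantitative information on $F$ is necessary. Sections 6 and 7 contain examples and remarks.

Norms, distances and diameters refer to the maximum norm. For $A\subseteq X$, $r\ge0$ and $x,z\in X$ we write

$$N(A,r)=\{x\in X:\operatorname{dist}(x,A)\le r\},\qquad Q(r)=N(\{x^0\},r),$$

$$\pi_i(x,z)=(x_i-z_i)(F_i(x)-F_i(z)).$$

## 2. The Bisection Continuation Algorithm

We use the nonlinear forms of two standard matrix classes [6, 13, 17].

**DEFINITION.** Let $C\subseteq X$.

(i) $F$ is *column sufficient* on $C$ if, for $x,z\in C$, the inequalities $\pi_i(x,z)\le0$ for all $i$ imply $\pi_i(x,z)=0$ for all $i$.

(ii) $F$ is a *$P_*(\kappa)$ function* on $C$, where $\kappa\ge0$, if

$$(1+4\kappa)\sum_{i:\,\pi_i>0}\pi_i(x,z)+\sum_{i:\,\pi_i<0}\pi_i(x,z)\ge0\quad\forall x,z\in C.$$

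It is a *$P_*$ function* on $C$ if this holds for some $\kappa$. The case $\kappa=0$ is monotonicity.

(iii) A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\to0$. It is a *modulus of sufficiency* of $F$ on $C$ if, for all $x,z\in C$ and $t>0$,

$$\max_i\pi_i(x,z)\le t\quad\Longrightarrow\quad\min_i\pi_i(x,z)\ge-\omega(t). \tag{2.1}$$

**PROPOSITION 1.** *Let $F$ be continuous on a compact box $C\subseteq X$.*

(i) *If $F$ is column sufficient on $C$, it has a modulus of sufficiency on $C$.*

(ii) *If $F$ is $P_*(\kappa)$ on $C$, it is column sufficient on $C$, with the modulus of sufficiency $n(1+4\kappa)t$.*

(iii) *If $F$ is $P_*$ on $C$, or is column sufficient and subanalytic on $C$, then $Kt^{1/K}$ is a modulus of sufficiency on $C$ for all large integers $K$.*

*Proof.* On $C\times C$ consider the continuous functions

$$\pi^+=\max\{0,\max_i\pi_i\},\qquad \pi^-=\max\{0,-\min_i\pi_i\}.$$

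Column sufficiency says that $\pi^+=0$ implies $\pi^-=0$. By compactness, $\omega(t)=\max\{\pi^-:\pi^+\le t\}$ then tends to zero with $t$. This proves (i).

The $P_*(\kappa)$ inequality gives $\pi^-\le n(1+4\kappa)\pi^+$, which proves (ii).

For (iii) we use the Łojasiewicz inequality [3, Theorem 6.4]: if $f,g$ are subanalytic functions with compact graphs on a common domain, and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|\le c|f|^\alpha$ for some $c,\alpha>0$. This and (ii) give $\pi^-\le c(\pi^+)^\alpha$ in both cases. Take $K\ge\max\{c,1/\alpha,\max\pi^-\}$, and check (2.1) separately for $t\le1$ and $t>1$. □

The following assumption is in force through Section 4.

**ASSUMPTION A.** $F$ is continuous and column sufficient on $X$, and $S\neq\emptyset$.

We measure the accuracy of $x\in X$ by the residual

$$e(x)=\max_i\max\big\{\min\{1,x_i-l_i\}F_i(x),\ -\min\{1,u_i-x_i\}F_i(x)\big\}. \tag{2.2}$$

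It is continuous and nonnegative, and it vanishes exactly on $S$. The $k$th iterate of the ECA satisfies $e(x^k)\le\mu_k$, and we shall require the same accuracy. Since $d=\max\{1,d\}\min\{1,d\}$ for $d\ge0$, we have

$$(z_p-x_p)F_p(z)\le\max\{1,\|z-x\|\}\,e(z)\qquad\forall x,z\in X,\quad p=1,\dots,n. \tag{2.3}$$

The Chen-Harker-Kanzow function is

$$\phi(\alpha,\beta,\eta)=\alpha+\beta-\sqrt{(\alpha-\beta)^2+4\eta}.$$

For $\eta>0$ it vanishes exactly when $\alpha,\beta>0$ and $\alpha\beta=\eta$. On a compact box $Y=[a,b]\subseteq X$ with nonempty interior, the system of [11] reads

$$\Phi_Y(x,y,\eta)=\begin{pmatrix}\big(\phi(x_p-a_p,\ F_p(x)+y_p,\ \eta)\big)_{p=1}^n\\[2pt] \big(-\phi(b_p-x_p,\ y_p,\ \eta)\big)_{p=1}^n\end{pmatrix}=0. \tag{2.4}$$

Theorem 1 below shows that it has exactly one solution. We denote the $x$-part of that solution by $v(Y,\eta)$.

A *guess* is a pair $(R,\omega)$ consisting of a number $R\ge1$ and a modulus. It is *valid* if $S\cap Q(R)\ne\emptyset$ and $\omega$ is a modulus of sufficiency of $F$ on $Q(2R)$. Given a guess and positive numbers $\mu_1,\mu_2,\dots$, put

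$$\rho_k=\frac{R}{(nk)^3},\qquad\eta_{k,n}=\min\{\mu_1,\dots,\mu_k\}. \tag{2.5}$$

For $j=n-1,\dots,0$, let $\eta_{k,j}$ be the largest number $\eta\in\{2^q:q\in\mathbb Z\}$ such that

$$\frac2{\rho_k}\big(5R\eta+\omega(5R\eta)\big)\le\eta_{k,j+1}. \tag{2.6}$$

This number exists because the left side increases with $\eta$, tends to $0$ as $\eta\to0$, and is unbounded. For a fixed guess, $\rho_k$ and $\eta_{k,j}$ are nonincreasing in $k$, and $n\rho_k\le R$.

The algorithm stores boxes $B_0\supseteq B_1\supseteq\dots\supseteq B_j$. The box $B_j$ has exactly $n-j$ sides of positive length, and $j$ is called its *level*.

**Bisection continuation algorithm (BCA)**

*Step 0.* Choose $x^0\in X$, positive numbers $\mu_k\to0$, and a list of guesses $(R_s,\omega_s)$, $s=0,1,\dots$. Set $k=1$ and $s=0$.

*Step 1.* Set $(R,\omega)=(R_s,\omega_s)$, $j=0$ and $B_0=Q(R)$.

*Step 2.* Let $i$ be the smallest index of a longest side of $B_j$, let $c$ be the midpoint of that side, and let $M=\{x\in B_j:x_i=c\}$. Compute

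$$v=v\big(N(M,(j+1)\rho_k),\ \eta_{k,j}\big).$$

If $e(v)\le\eta_{k,j+1}$, go to Step 3. Otherwise go to Step 4.

*Step 3 (success).*

- (a) If $j=n-1$, set $x^k=v$, increase $k$ by one and go to Step 2.
- (b) If $j<n-1$ and this is the first success at level $j$ since $B_j$ was last assigned, set $B_{j+1}=M$, increase $j$ by one and go to Step 2.
- (c) In the remaining case go to Step 5.

*Step 4 (failure).*

- (a) If $\operatorname{diam}B_j>\rho_k$, replace $B_j$ by $B_j\cap\{x_i\le c\}$ when $F_i(v)\ge0$, and by $B_j\cap\{x_i\ge c\}$ when $F_i(v)<0$. Go to Step 2.
- (b) If $\operatorname{diam}B_j\le\rho_k$ and $j\ge1$, discard $B_j$, decrease $j$ by one and go to Step 2.
- (c) In the remaining case go to Step 5.

*Step 5.* Increase $s$ by one and go to Step 1.

We write $v^m$ for the point computed at the $m$th execution of Step 2, and $v^0=x^0$. Thus $\{x^k\}$ is a subsequence of $\{v^m\}$.

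A *stage* consists of the steps with a given value of $s$. A *run* at level $j$ consists of a box created in Step 1 or Step 3(b), together with the successive halves that replace it in Step 4(a). Explicit lists of guesses are given in Corollary 1.

## 3. Existence, Uniqueness and Location of the Solution to $\Phi_Y(x,y,\eta)=0$

The first result is of a standard kind (compare [11, 12]). We include a short proof.

**THEOREM 1.** *Let $Y=[a,b]\subseteq X$ be a compact box with nonempty interior, and let $\eta>0$. Then (2.4) has a unique solution. The point $v=v(Y,\eta)$ is interior to $Y$, and*

$$(v_p-\tau)F_p(v)\le\eta\qquad\forall\tau\in[a_p,b_p],\quad p=1,\dots,n. \tag{3.1}$$

*If $F$ is continuously differentiable near $X$, then the Jacobian of $\Phi_Y$ with respect to $(x,y)$ is nonsingular on $X\times\mathbb R^n$.*

*Proof.* System (2.4) says that, for every $p$, we have $a_p<x_p<b_p$, $y_p=\eta/(b_p-x_p)$ and

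$$F_p(x)+g_p(x_p)=0,\qquad g_p(\tau)=\frac\eta{b_p-\tau}-\frac\eta{\tau-a_p}. \tag{3.2}$$

Each $g_p$ is an increasing bijection from $(a_p,b_p)$ onto $\mathbb R$. The continuous map $x\mapsto\big(g_p^{-1}(-F_p(x))\big)_p$ sends $Y$ into its interior, so Brouwer's theorem gives a solution.

Two solutions $x,z$ satisfy $\pi_p(x,z)\le0$ for all $p$, with strict inequality whenever $x_p\neq z_p$. Column sufficiency gives $x=z$. By (3.2),

$$-\frac{\eta}{b_p-v_p}<F_p(v)<\frac{\eta}{v_p-a_p},$$

which implies (3.1).

The partial derivatives of $\phi$ in its first two arguments are positive. If $(dx,dy)$ is in the kernel of the Jacobian, eliminating $dy$ therefore gives $(F'(x)+D)dx=0$ with a positive diagonal matrix $D$. A column sufficient function is a $P_0$ function, so $F'(x)$ is a $P_0$ matrix in the interior of $X$ [14], and on $X$ by continuity. Hence $F'(x)+D$ is nonsingular, and $dx=dy=0$. □

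The next lemma says that the solution computed near a slice has a small residual, unless all nearby approximate solutions lie on the side indicated by the sign of $F_i(v)$.

**LEMMA 1.** *Let $(R,\omega)$ be a valid guess. Let $B\subseteq Q(R)$ be a closed box, possibly degenerate, and let $M=\{x\in B:x_i=c\}$ be nonempty. Let $\sigma\ge0$, $\rho>0$, $\sigma+\rho\le R$ and $\eta>0$. Put $Y=N(M,\sigma+\rho)$ and $v=v(Y,\eta)$. Suppose that some $z\in N(B,\sigma)$ satisfies $e(z)\le\eta$ and*

$$(c-z_i)F_i(v)\le(\sigma+\rho/2)\,|F_i(v)|. \tag{3.3}$$

*Then*

$$e(v)\le\frac2\rho\big(5R\eta+\omega(5R\eta)\big). \tag{3.4}$$

*Proof.* Write $Y=[a,b]$. For each $p$, let $\beta_p=a_p$ if $F_p(v)\ge0$, and let $\beta_p=b_p$ otherwise. Call $\beta_p$ *artificial* if it differs from the corresponding bound $l_p$ or $u_p$ of $X$. Put $\gamma_p=(z_p-\beta_p)F_p(v)$. We claim that

$$\gamma_p\ge0\ \text{ for all }p,\qquad\gamma_p\ge\frac\rho2|F_p(v)|\ \text{ if $\beta_p$ is artificial}. \tag{3.5}$$

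This is clear if $F_p(v)=0$. By symmetry, suppose that $F_p(v)>0$. There are three cases.

- If $a_p=l_p$, then $z_p\ge a_p$ because $z\in X$.
- If $a_p>l_p$ and $p\ne i$, then $a_p=\lambda-\sigma-\rho$, where $\lambda$ is the lower end of the $p$th side of $B$. Since $z_p\ge\lambda-\sigma$, we get $z_p-a_p\ge\rho$.
- If $a_p>l_p$ and $p=i$, then $a_i=c-\sigma-\rho$, and (3.3) gives $z_i-a_i\ge\rho/2$.

This proves (3.5).

Both $v$ and $z$ belong to $Q(2R)$, so $\|v-z\|\le4R$. From (3.1), (2.3) and $R\ge1$ we obtain

$$\pi_p(v,z)=(v_p-\beta_p)F_p(v)-\gamma_p+(z_p-v_p)F_p(z)\le5R\eta-\gamma_p. \tag{3.6}$$

In particular $\max_p\pi_p(v,z)\le5R\eta$. By (2.1), every $\pi_p(v,z)$ is at least $-\omega(5R\eta)$. Substituting this in (3.6) gives

$$\gamma_p\le5R\eta+\omega(5R\eta),\qquad p=1,\dots,n. \tag{3.7}$$

Consider the $p$th term in the definition (2.2) of $e(v)$. If $\beta_p$ is not artificial, this term is at most $\eta$ by (3.1), and $\eta\le10R\eta/\rho$. If $\beta_p$ is artificial, it is at most $|F_p(v)|\le2\gamma_p/\rho$. Together with (3.7), this proves (3.4). □

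## 4. Finite Length and Strong Convergence of the BCA

We first show that a valid guess is never abandoned. We then bound the work and the length of any stage, whether or not its guess is valid.

**LEMMA 2.** *A stage with a valid guess never reaches Step 5.*

*Proof.* Consider a run at level $j$ with first box $A_j$, and define

$$Z_j(k)=\{z\in N(A_j,j\rho_k):e(z)\le\eta_{k,j}\}.$$

These sets decrease as $k$ increases. We claim that throughout the run, with the current value of $k$,

$$Z_j(k)\subseteq N(B_j,j\rho_k). \tag{4.1}$$

Suppose that (4.1) holds when a failure occurs at level $j$. Apply Lemma 1 with $\sigma=j\rho_k$, $\rho=\rho_k$ and $\eta=\eta_{k,j}$. By (2.6), its conclusion (3.4) is false. Therefore

$$(c-z_i)F_i(v)>(j+\tfrac12)\rho_k\,|F_i(v)|\qquad\forall z\in Z_j(k). \tag{4.2}$$

So the half-space retained in Step 4(a) contains $Z_j(k)$, and hence contains $Z_j(k')$ for every $k'\ge k$.

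Each end of a side of $B_j$ is either an end of the corresponding side of $A_j$ or the position of a cut. Thus a point of $N(A_j,j\rho_k)$ that lies in all the retained half-spaces belongs to $N(B_j,j\rho_k)$. Induction on the number of cuts proves (4.1).

Now suppose that a failure occurs with $\operatorname{diam}B_j\le\rho_k$. By (4.1), every $z\in Z_j(k)$ satisfies $|c-z_i|\le(j+\frac12)\rho_k$. Comparing with (4.2), we conclude that

$$Z_j(k)=\emptyset. \tag{4.3}$$

For $j=0$ this is impossible, because $Z_0(k)\supseteq S\cap Q(R)\neq\emptyset$. So Step 4(c) does not occur.

Step 3(c) requires a second success with the same box $B_j$, where $j<n-1$. After its first success, this box is tested again only directly after Step 4(b) at level $j+1$. At that moment $Z_{j+1}(k)=\emptyset$ by (4.3), and the slice $M$ of $B_j$ equals $A_{j+1}$. A success would give $v\in N(A_{j+1},(j+1)\rho_k)$ and $e(v)\le\eta_{k,j+1}$, that is, $v\in Z_{j+1}(k)$. So Step 3(c) does not occur either. □

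**LEMMA 3.** *In any stage, Step 2 is executed at most $5n^2L_k$ times with a given value of $k$, where $L_k=\lceil1+3\log_2(nk)\rceil$.*

*Proof.* If a box has $d$ sides of positive length, then $d$ successive halvings of a longest side reduce its diameter by a factor of at least two. All boxes of the stage have diameter at most $2R$, and $2R\,2^{-L_k}\le\rho_k$. Hence, for the given $k$, at most $(n-j)L_k+1$ consecutive executions take place at level $j$.

Suppose that the level increases, and that its next change, with the same $k$, is a decrease. The following execution of Step 2 repeats the system whose success caused the increase. The solution is unique, so it succeeds again, and Step 3(c) ends the stage.

Apart from this possible last execution, the level first decreases and then increases, where either part may be empty. The number of executions is therefore at most

$$2\sum_{j=0}^{n-1}\big((n-j)L_k+1\big)+1=n(n+1)L_k+2n+1\le5n^2L_k.\qquad\square$$

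**LEMMA 4.** *Consider a stage with radius $R$. Form the polygon that starts at $x^0$, passes in order through the points $v^m$ of the stage, and returns to $x^0$ if the stage ends. Its length is at most $C_nR$, where $C_n=40\cdot2^nn!$.*

*Proof.* Let $T_j$ be the sum of the diameters of all boxes created at level $j$ during the stage. By the halving property used in Lemma 3, the diameters in a run at level $j$ sum to at most $2(n-j)$ times the first one. By Step 3(b), each box starts at most one run at the next level, and that run lies inside it. Thus

$$T_0\le4nR,\qquad T_j\le2(n-j)T_{j-1}\quad(1\le j\le n-1).$$

It follows that $T_j\le2^{j+2}R\,n!/(n-j-1)!$. Each of these bounds is at least twice the preceding one, so

$$\sum_{j=0}^{n-1}T_j\le4\cdot2^nn!\,R. \tag{4.4}$$

For each $v^m$ of the stage, choose a point $w^m$ of the corresponding slice $M$ with $\|v^m-w^m\|\le n\rho_k$. Consider two consecutive executions of Step 2.

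If Step 3(a) lies between them, both use the same slice. This slice is a single point because $j=n-1$, so $w^{m+1}=w^m$.

Otherwise one of the two boxes contains the other, and we charge $\|w^{m+1}-w^m\|$ to the diameter of the larger box. A box is charged at most three times: when it starts a run, when the algorithm returns from that run, and when it is halved.

All the points $w^m$ lie in $Q(R)$. By (4.4), the polygon formed with $w^m$ in place of $v^m$ has length at most $12\cdot2^nn!\,R+2R$.

Finally, Lemma 3 and the inequality $L_k\le3nk$ give

$$\sum_m\|v^m-w^m\|\le\sum_{k\ge1}15n^3k\cdot\frac{nR}{(nk)^3}\le25nR.$$

The required length is at most $(12\cdot2^nn!+2+50n)R$. Since $2^nn!\ge2n$, this is at most $C_nR$. □

**THEOREM 2.** *Suppose that Assumption A holds and that the guess with index $s_*$ is valid. Let $\{\mu_k\}$ be any positive sequence tending to zero. Then the following statements hold.*

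(i) *The BCA generates $x^k$ for every $k\ge1$. This point is interior to $X$ and satisfies $e(x^k)\le\mu_k$.*

(ii) *At most $5n^2L_k(k+s_*)$ systems (2.4) are solved to obtain $x^1,\dots,x^k$.*

(iii) *The sequences $\{v^m\}$ and $\{x^k\}$ converge to one solution $x^*$ of (1.1), and*

$$\sum_{k\ge1}\|x^k-x^{k-1}\|\le\sum_{m\ge1}\|v^m-v^{m-1}\|\le C_n\sum_{s=0}^{s_*}R_s. \tag{4.5}$$

*Proof.* By Lemma 2, the index $s$ never exceeds $s_*$. Both the stage index and the iteration index are nondecreasing. Hence at most $k+s_*$ different pairs of these indices occur before $x^k$ is obtained. Lemma 3 now shows that $x^k$ is generated, and it gives (ii). The rest of (i) follows from Theorem 1 and $\eta_{k,n}\le\mu_k$.

Summing Lemma 4 over the stages and using the triangle inequality gives (4.5). So $\{v^m\}$ converges to some $x^*\in X$, as does its subsequence $\{x^k\}$. By continuity, $e(x^*)=\lim e(x^k)=0$, and therefore $x^*\in S$. □

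For the main classes of functions, a list containing a valid guess can be written down in advance.

**COROLLARY 1.** *Let $F$ be continuous on $X$, let $S\ne\emptyset$, and put $d=\operatorname{dist}(x^0,S)$. The conclusions of Theorem 2 hold in each of the following cases.*

(i) *$F$ is $P_*(\kappa)$ on $X$, and the guesses are $R_s=2^s$, $\omega_s(t)=2^sn(1+4\kappa_0)t$, with any $\kappa_0\ge0$. In this case (1.2) holds.*

(ii) *$F$ is column sufficient on $X$, $R_s=2^s$, and each $\omega_s$ is a modulus of sufficiency on $Q(2^{s+1})$. Such moduli always exist. In this case the length is at most $4C_n\max\{1,d\}$.*

(iii) *$F$ is $P_*$ on each bounded subset of $X$, or is column sufficient and subanalytic on $X$. The list is any fixed enumeration of the pairs $(R,Kt^{1/K})$, where $R$ and $K$ are positive integers.*

*Proof.* Assumption A holds in all three cases, by hypothesis or by Proposition 1(ii).

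In case (i), let $D$ be the maximum in (1.2). By Proposition 1(ii), the first index $s_*\ge0$ with $2^{s_*}\ge D$ gives a valid guess. Since $2^{s_*}<2D$, we have $\sum_{s\le s_*}R_s<4D$.

Case (ii) follows in the same way with $D=\max\{1,d\}$, and the moduli exist by Proposition 1(i).

In case (iii), fix a positive integer $R\ge d$ and apply Proposition 1(iii) to $Q(2R)$. □

The multipliers of [11] are recovered as well. For each $p$ with finite $l_p$ and $u_p$, the numbers $\max\{0,-F_p(x^k)\}$ converge to $\max\{0,-F_p(x^*)\}$, which is the multiplier of the upper bound at $x^*$. The strongly monotone problems of [11], and all solvable continuous monotone problems, fall under Corollary 1(i) with $\kappa=\kappa_0=0$.

## 5. The Need for Information on the Modulus

The list in Corollary 1(ii) depends on $F$. We now show that no single list works for all continuous column sufficient functions, and that other continuation methods face the same obstacle.

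Let $X=[-1,1]^2$. By a *method* we mean a deterministic procedure that performs an infinite sequence of operations. Each operation either outputs a point or makes one of the following queries, which are its only access to $F$:

- it chooses $x\in X$ and receives $F(x)$;
- it chooses increasing bijections $g_p:(a_p,b_p)\to\mathbb R$ with $(a_p,b_p)\subseteq(-1,1)$, and receives the solution of $F_p(x)+g_p(x_p)=0$, $p=1,2$.

For continuous column sufficient $F$, this solution exists and is unique by the proof of Theorem 1. By (3.2), the model includes the ECA and the BCA, as well as their variants with Tikhonov or proximal terms. Recall that $F$ is a *$P$-function* if $\max_i\pi_i(x,z)>0$ whenever $x\neq z$.

**THEOREM 3.** *For every method the following statements hold.*

(i) *There is a continuous column sufficient $F$ on $[-1,1]^2$ for which the outputs do not form a sequence converging to a solution.*

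(ii) *There is a continuous $P$-function $F$ on $[-1,1]^2$ for which the outputs do not form a sequence of finite length converging to the solution.*

*Proof.* Take $\theta=0$ for (i) and $\theta=1$ for (ii). We construct

$$F(x)=\big(f(x_1),\ h(x_1)+\theta x_2\big), \tag{5.1}$$

where $f$ and $h$ are continuous and $f$ is strictly increasing. If $\pi_1(x,z)\le0$, then $x_1=z_1$ and $\pi_2(x,z)=\theta(x_2-z_2)^2$. So $F$ belongs to the required class.

For $q=0,1,\dots$ put $h_q=(-1)^q/(q+1)$. Let $\zeta_q=-(-1)^q$ if $\theta=0$, and $\zeta_q=-h_q$ if $\theta=1$. If $f(\xi)=0$ and $h(\xi)=h_q$, then the unique solution of (1.1) is $(\xi,\zeta_q)$.

While the method runs, we maintain provisional functions $f,h$, an index $q$ and an open interval $I$. The interval contains the zero of $f$, and $h=h_q$ on $I$. All later changes of $f$ and $h$ take place inside $I$. Initially $f(\tau)=\tau$, $h=1$, $q=0$ and $I=(-1,1)$. The $m$th operation is handled as follows.

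1. Suppose that it is a query. Let $\tau_0$ be the first coordinate of the evaluation point, or the zero of $g_1$. Change $f$ inside $I$, if necessary, so that $f(\tau_0)\ne0$, while $f$ remains continuous and strictly increasing. Answer using the current functions, and let $\tau$ be the first coordinate of the evaluated or returned point. Then $f(\tau)\neq0$: for a query of the second kind, $f(\tau)=0$ would give $g_1(\tau)=0$ and so $\tau=\tau_0$. The answer remains correct for every function of the form (5.1) with the same values $f(\tau)$ and $h(\tau)$.

2. For every operation, replace $I$ by an open interval around the zero of $f$. Choose it at most half as long as the old interval, with closure inside the old interval, and with $|f|\le1/m$ on it. After a query, also exclude $\tau$ from it.

3. Suppose that the operation outputs a point $x$ with $|x_2-\zeta_q|<|\zeta_q|/2$. Set $h=h_{q+1}$ on the new interval, and interpolate affinely on the two remaining pieces of the old interval. Then increase $q$ by one.

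The intervals shrink to a point $\xi$. After operation $m$, all later versions of $f$ agree outside $I$, and by monotonicity they are bounded by $1/m$ in absolute value on $I$. So they converge uniformly. At each $\tau\ne\xi$ the value is eventually fixed and has the sign of $\tau-\xi$. Hence the limit is strictly increasing and vanishes at $\xi$.

Similarly, once the index is $q$, all later versions of $h$ agree outside $I$ and are bounded by $1/(q+1)$ in absolute value on $I$. They converge uniformly if $q\to\infty$, and they eventually stop changing otherwise. The limit functions define a continuous $F$ of the form (5.1) that is consistent with every answer. The method therefore performs exactly these operations on $F$.

If $q$ has a final value, the unique solution is $(\xi,\zeta_q)$. No later output has its second coordinate at distance less than $|\zeta_q|/2$ from $\zeta_q$, so the outputs do not converge to the solution.

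Otherwise the outputs that increase $q$ have second coordinates of alternating sign, with absolute values greater than $|\zeta_q|/2$. For $\theta=0$ they do not converge. For $\theta=1$ their length is at least $\sum_q1/(2q+2)=\infty$. □

## 6. Examples

The following problems show what Corollary 1 adds to the convergence theorems of [11, 17].

**EXAMPLE 1.** Let $X=\mathbb R^2_+$ and

$$F_1(x)=F_2(x)=h(x_1)+x_2-1,$$

where $h(0)=0$ and all difference quotients of $h$ lie in $[1,2]$. For $x,z\in X$, choose $\lambda\in[1,2]$ with $h(x_1)-h(z_1)=\lambda(x_1-z_1)$. Then

$$\lambda\pi_1(x,z)+\pi_2(x,z)=(F_1(x)-F_1(z))^2\ge0,$$

so $F$ is $P_*(1/4)$. It need not be differentiable or subanalytic.

The solution set is the decreasing curve $\{x\ge0:h(x_1)+x_2=1\}$. It has no least element, and it is nonconvex unless $h$ is affine on $[0,h^{-1}(1)]$. Corollary 1(i) applies.

**EXAMPLE 2.** Let $X=\mathbb R^2$ and $F(x)=(x_1^3,x_1)$. This polynomial function is column sufficient, by the argument following (5.1), and $S=\{0\}\times\mathbb R$ is unbounded.

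For $z=0$ and $x=(\alpha,-\beta)$ with $\alpha,\beta>0$, we have $\pi_1=\alpha^4$ and $\pi_2=-\alpha\beta$. Letting $\alpha\to0$ shows that $F$ is not $P_*$ on any neighbourhood of the origin. Corollary 1(iii) applies.

## 7. Concluding Remarks

Solving the equations of [11] near coordinate slices gives a continuation algorithm with a prescribed residual at each iteration and finite total length. This holds for solvable continuous problems that are $P_*$ on bounded sets, or column sufficient and subanalytic. It also holds for every solvable continuous column sufficient problem once a valid guess is on the list, and Theorem 3 shows that this qualification cannot simply be removed.

Exact solutions of (2.4) are not essential. The proofs use only that $v$ is interior to $Y$, that it satisfies (3.1), and that a repeated system receives the same answer. The exact solution satisfies (3.1) strictly, so all sufficiently close approximations satisfy it too.

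The stronger conclusion has a cost. Within a stage, iteration $k$ may use $O(n^2\log(2nk))$ systems, whereas the ECA uses one. The smoothing parameters are also smaller than $\mu_k$. For $\omega(t)=Kt$, formula (2.6) gives the lower bound

$$\eta_{k,0}\ge\eta_{k,n}\big(20(1+K)n^3k^3\big)^{-n}.$$

We have counted nonlinear systems rather than Newton steps, and we make no claim about numerical efficiency.

Two questions are left open. The first is whether $C_n$ can be replaced by a polynomial in $n$. The second is whether finite length can be obtained for all solvable continuously differentiable column sufficient problems without information on the modulus, since the functions in Theorem 3 are only continuous.

## References

1. Argue, C.J., Bubeck, S., Cohen, M.B., Gupta, A. and Lee, Y.T. (2019), A nearly-linear bound for chasing nested convex bodies, *Proceedings of SODA 2019*; arXiv:1806.08865.
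2. Bansal, N., Böhm, M., Eliáš, M., Koumoutsos, G. and Umboh, S.W. (2018), Nested convex bodies are chaseable, *Proceedings of SODA 2018*; arXiv:1707.05527.
3. Bierstone, E. and Milman, P.D. (1988), Semianalytic and subanalytic sets, *Publications Mathématiques de l'IHÉS* 67, 5–42.
4. Bolte, J. and Pauwels, E. (2022), Curiosities and counterexamples in smooth convex optimization, *Mathematical Programming* 195, 553–603.
5. Bubeck, S., Klartag, B., Lee, Y.T., Li, Y. and Sellke, M. (2020), Chasing nested convex bodies nearly optimally, *Proceedings of SODA 2020*; arXiv:1811.00999.
6. Cottle, R.W., Pang, J.S. and Venkateswaran, V. (1989), Sufficient matrices and the linear complementarity problem, *Linear Algebra and its Applications* 114/115, 231–249.
7. Daniilidis, A., David, G., Durand-Cartagena, E. and Lemenant, A. (2015), Rectifiability of self-contracted curves in the Euclidean space and applications, *Journal of Geometric Analysis* 25, 1211–1239.
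8. Facchinei, F. and Kanzow, C. (1999), Beyond monotonicity in regularization methods for nonlinear complementarity problems, *SIAM Journal on Control and Optimization* 37, 1150–1161.
9. Fearnley, J., Gordon, S., Mehta, R. and Savani, R. (2020), Unique end of potential line, *Journal of Computer and System Sciences* 114, 1–35.
10. Gilbert, J.C., Gonzaga, C.C. and Karas, E. (2005), Examples of ill-behaved central paths in convex optimization, *Mathematical Programming* 103, 63–94.
11. Jian, J.B., Mo, X.D. and Li, J.L. (2004), Explicit and implicit continuation algorithms for strongly monotone variational inequalities with box constraints, *Journal of Global Optimization*.
12. Kojima, M., Megiddo, N. and Noma, T. (1991), Homotopy continuation methods for nonlinear complementarity problems, *Mathematics of Operations Research* 16, 754–774.
13. Kojima, M., Megiddo, N., Noma, T. and Yoshise, A. (1991), *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, Berlin.
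14. Moré, J. and Rheinboldt, W. (1973), On P- and S-functions and related classes of $n$-dimensional nonlinear mappings, *Linear Algebra and its Applications* 6, 45–68.
15. Sun, D. (1999), A regularization Newton method for solving nonlinear complementarity problems, *Applied Mathematics and Optimization* 40, 315–339.
16. Sznajder, R. and Gowda, M.S. (1999), On the limiting behavior of the trajectory of regularized solutions of a $P_0$-complementarity problem, in: Fukushima, M. and Qi, L. (eds.), *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, Dordrecht.
17. Zhao, Y.B. and Li, D. (2001), On a new homotopy continuation trajectory for nonlinear complementarity problems, *Mathematics of Operations Research* 26, 119–146.
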